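# Sparse Linear Regression with Arbitrary Covariance from Quasi-Polylogarithmically Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear function of $t$ out of $n$ Gaussian features can be learned from $O(t\log n)$ examples, however strongly the features are correlated, by trying all supports. Kelner, Koehler, Meka and Rohatgi (2023) proposed replacing this search by a small *dictionary* of new features that represents every sparse function stably. They asked how large a dictionary must be for an arbitrary covariance matrix, and proved an upper bound of about $n^{t-1/2}$.

We show that, for all fixed $t$ and $\delta>0$, every covariance matrix has a dictionary of size $n^{1+\delta}$ with distortion $\exp(O((\log\log n)^t))$. It is constructed deterministically, in polynomial time with an exponent independent of $t$. Consequently, sparse regression with any known Gaussian covariance can be solved in polynomial time within a quasi-polylogarithmic factor of the minimax rate. If nothing is known about the distribution, quasi-polylogarithmically many examples still suffice to predict almost as well as the best sparse linear function.

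## 1 Introduction

Sparse linear regression is the basic example of learning with many irrelevant attributes. A learner sees $m$ independent examples $(x,y)$, where $x\sim N(0,\Sigma)$ lies in $\mathbb R^n$, $y=w^*\cdot x+N(0,\sigma^2)$, and $w^*$ has at most $t$ non-zero entries. Least squares over all supports has prediction error $O(\sigma^2t\log n/m)$ for every $\Sigma$, and this rate cannot be improved in general [13]. The search takes time about $n^t$.

The Lasso [15] attains the same rate in polynomial time if $\Sigma$ is well conditioned on nearly sparse vectors [3]. A single near-dependency among a few features can destroy this guarantee. The difficulty is present already when $t$ is a constant. Kelner, Koehler, Meka and Rohatgi [10] point out that, for general $\Sigma$, no algorithm was known to achieve even $f(t)\,n^{1-\varepsilon}$ samples without brute-force search. Below we describe their approach and the question it raises, then state our results and compare them with earlier work.

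### 1.1 Changing the Features

Consider the features $x_{ij}=g_i-g_j+\varepsilon h_{ij}$, where all $g_i$ and $h_{ij}$ are independent standard Gaussians. The target $x_{12}+x_{23}+x_{31}$ has correlation $O(\varepsilon)$ with every feature. In terms of the hidden variables $g_i$ and $h_{ij}$, however, every sparse target is a short and well-conditioned sum.

The hidden variables $g_i$ are each shared by a group of features. In general such groups overlap, and the shared variables may be nearly dependent in their turn. So it is not clear that a small set of good features always exists.

Let $\mathcal N_{t,\alpha}(\Sigma)$ be the least number of linear features such that every $t$-sparse linear function has correlation at least $\alpha$ with one of them. Trivially, $n$ features suffice for $\alpha=n^{-1/2}$, and $t\binom nt$ suffice for $\alpha=t^{-1/2}$. Question 2.2 of [10] asks how large $\mathcal N_{t,\alpha}(\Sigma)$ is for an arbitrary $\Sigma$.

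### 1.2 Our Contributions

For $0<\delta\le1$ and a sufficiently large absolute constant $C$, let
$$R=R(n,t,\delta)=\exp\Big(\big(C\,2^t\delta^{-1}\log\log n\big)^t\Big).$$
For fixed $t$ and $\delta$ this is quasi-polynomial in $\log n$. In particular, it grows more slowly than $\exp(\log^cn)$ for every $c>0$.

First, we prove that every positive semidefinite $\Sigma$ satisfies
$$\mathcal N_{t,1/R}(\Sigma)\le R\,n^{1+\delta}.$$
The identity matrix requires $n/R^2$ features, so the exponent $1$ is optimal. In fact, we construct $O_t(n^{1+\delta})$ subspaces of dimension at most $R$ with the following property. Every $t$-sparse function of unit norm is a sum of fewer than $2^t$ vectors from these subspaces, whose squared norms add up to at most $4$. The construction takes time polynomial in $n$, $R$ and the logarithm of a condition number. See Theorem 1 in Section 3.1.

Second, we derive two regression algorithms in Section 3.2. If $\Sigma$ is known, or $O(n)$ unlabeled examples are available, Theorem 2 gives a linear predictor whose error is $\sigma^2/m$ times a quasi-polylogarithmic factor, plus a geometrically decaying term. Theorem 3 uses no additional information. It allows arbitrary covariates and misspecified labels, and reaches any constant excess risk from quasi-polylogarithmically many examples. Neither sample bound depends on a condition number.

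These results concern constant or slowly growing $t$. They do not give correlation $1/f(t)$ independent of $n$, which the second half of the question in [10] asks about for special families of $\Sigma$.

#### Related Work

The closest work is [10], which contains the best published bounds we know of for arbitrary $\Sigma$ and arbitrary supports. It gives a dictionary of size $O(n^{t-1/2})$ at correlation $1/O(t^{3/2}\log n)$, and a regression algorithm with running time about $n^{t-\Omega(1/t)}$. We reduce both exponents to absolute constants, at the price of a quasi-polylogarithmic loss in place of a logarithmic one. The same paper obtains fast rates when $\Sigma$ has few outlying eigenvalues. We follow it in passing from dictionaries to regression and in refining the estimate in stages.

Other efficient algorithms use graphical structure [9], latent variable structure [11], or a randomly chosen support [4]. The hardness results of [8, 12, 17] require a sparse output. Our predictors need not be sparse.

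Our construction uses several known techniques. Spreading vectors by a change of metric goes back to Forster [7]. Dvir, Saraf and Wigderson [5] combined such a change with clustering to study real locally correctable codes. The log-determinant is a standard surrogate for rank [6]. Our local search uses a matrix form of the averaging argument by which, among many active coordinates, one is cheap to remove [1, 14]. Our clustering lemma adapts the random-walk argument of Arora, Barak and Steurer [2]. The new ingredients are a system of metrics indexed by subsets of the support, and an exact identity which shows that only certain pairwise correlations between them matter.

#### Organization

Section 2 gives definitions and the clustering lemma. Section 3 constructs the dictionary and applies it to regression. Section 4 lists open questions. The proofs of the lemma and of the claims are in Appendix A.

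## 2 Model and Preliminaries

Throughout, $n\ge16$, $2\le t\le n$, and logarithms are natural unless a base is shown. We count arithmetic operations on real numbers. Eigendecomposition and Euclidean projection onto the convex hull of a given finite set are treated as polynomial-time primitives. All polynomial running times have absolute exponents.

### 2.1 Dictionaries

Write $\|w\|_\Sigma^2=w^\top\Sigma w$. The map $w\mapsto\Sigma^{1/2}w$ turns the features into vectors in a Euclidean space. After discarding zero vectors and rescaling, we may assume that they are unit vectors $v_1,\dots,v_n$, and we work in their span. A *$t$-sparse combination* is a vector $u=\sum_{i=1}^tc_iv_{a_i}$ with $a\in[n]^t$ and $c\in\mathbb R^t$. For a finite set $\mathcal D$ of unit vectors, let $K(\mathcal D)$ be the convex hull of $\mathcal D\cup-\mathcal D$.

**Definition 1** ([10]). The set $\mathcal D$ is a *$(t,B)$-$\ell_1$-representation* if every $t$-sparse combination $u$ lies in $B\|u\|\,K(\mathcal D)$. It is a *$(t,\alpha)$-dictionary* if every such $u$ satisfies $|\langle u,d\rangle|\ge\alpha\|u\|$ for some $d\in\mathcal D$.

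Taking the inner product with $u$ shows that a $(t,B)$-$\ell_1$-representation is a $(t,1/B)$-dictionary. By Bessel's inequality, a $(t,\alpha)$-dictionary for orthonormal vectors has at least $\alpha^2n$ elements.

Let $\kappa\ge1$ be any known number such that every $t$-sparse combination $u$ has an expression as above with $\|c\|^2\le\kappa\|u\|^2$. Such a number exists even if $\Sigma$ is singular, since one can use linearly independent supports. For rational data, Cramer's rule gives a value with $\log\kappa$ polynomial in the bit length. It will affect only the running time.

### 2.2 Covering Correlated Pairs

Fix the following parameters:
$$q=2^t,\qquad\theta=\frac{\delta}{3q},\qquad M=2tn,\qquad L=\Big\lceil\frac8\theta\log\log2M\Big\rceil,$$
$$j_0=\Big\lceil\frac2\theta\log_2\frac{65\,q\log M}{\theta}\Big\rceil,\qquad\eta(r)=2^{-3j_0}(32q^2r)^{-2L}.$$

The next lemma says that, in a well-spread family, all correlated pairs can be covered by small clusters. The overlap of the clusters is only a small power of the factor by which they shrink the family. The proof is in Appendix A.1.

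**Lemma 1.** *Let $V$ be a finite set with weights $\pi(b)\ge1/M$ of total at most $1$, and let $r\ge1$. Let $(P_b)_{b\in V}$ be symmetric matrices with*
$$0\preceq P_b\preceq I,\qquad\operatorname{tr}P_b\le r,\qquad\sum_b\pi(b)P_b\preceq\eta(r)I.$$
*Call distinct $b,b'$ correlated if $\operatorname{tr}(P_bP_{b'})>1/(4q^2)$. In time polynomial in $M$, $L$ and the dimension, one can list subsets of $V$, each with an integer scale $j\ge j_0$, such that:*

1. *A listed set $A$ of scale $j$ has $\pi(A)\le2^{-j}$.*
2. *Every correlated pair is contained in a listed set.*
3. *Every $b$ lies in at most $2^{\theta j}$ listed sets of scale $j$.*

## 3 Constructing and Using the Dictionary

**Notation.** A *type* is a non-empty subset of $[t]$. Two types are *incomparable* if neither contains the other. Set $\lambda_1=r_1=1$ and, for $2\le s\le t$,
$$\lambda_s=\lambda_{s-1}\,\eta(r_{s-1}),\qquad r_s=2q\,r_{s-1}/\lambda_s.$$
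Let $Y=q\delta^{-1}\log\log n$, so that $L=O(Y)$ and $j_0+tL=O(Y^2)$. Since $1/\lambda_{s-1}\le r_{s-1}$, we have
$$\log r_s\le(2L+2)\log r_{s-1}+O(Y^2).$$
Thus $\log r_t\le O(Y)^t$. We fix the constant $C$ so that $R\ge4qt^2r_t$.

### 3.1 A Nearly Linear Dictionary

The algorithm takes $v_1,\dots,v_n$ and a precision parameter $\Lambda\ge1$. It makes one copy $(i,a)$ of each feature $a$ for each position $i\in[t]$ of the support, and groups these copies as follows.

**Definition 2.** A *configuration* consists of a partition of $T\times[n]$ into *cells* for each type $T$. Cells of a singleton type are single elements. If $T\subset S$, each cell of type $T$ is contained in a cell of type $S$. A tuple $a\in[n]^t$ is *consistent* with the configuration if, for every type $T$, the set $\{(i,a_i):i\in T\}$ lies in one cell $b_T$ of type $T$.

Cells of different types are regarded as distinct even when they are equal as sets. Write $b'\prec b$ if $b'\subseteq b$ and the type of $b'$ is a proper subset of the type of $b$.

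Each cell $b$ carries a positive semidefinite matrix $\Gamma_b$, which describes directions shared by its members. For a cell $\{(i,a)\}$ of singleton type, $\Gamma_b=\Lambda v_av_a^\top$ is fixed. All other $\Gamma_b$ start at zero. Define
$$N_b=I+\sum_{b''\succ b}\Gamma_{b''},\qquad G_b=N_b+\Gamma_b,\qquad Q_b=N_b^{-1}-G_b^{-1}.$$
The matrix $Q_b=N_b^{-1}\Gamma_bG_b^{-1}$ has the same rank as $\Gamma_b$. If $b'\prec b$, then $N_{b'}\succeq G_b$, and therefore
$$0\preceq G_b^{1/2}Q_{b'}G_b^{1/2}\preceq I,\qquad\operatorname{tr}(G_bQ_{b'})\le\operatorname{rank}\Gamma_{b'}.\tag{1}$$

**Local search.** Give a cell $b$ of type $T$ the weight $\omega_b=\lambda_{|T|}|b|$, and let
$$\Psi=\sum_b\omega_b\log\frac{\det G_b}{\det N_b},\qquad H_b=\sum_{b'\prec b}\frac{\omega_{b'}}{\omega_b}Q_{b'}.$$
We decrease the potential $\Psi$ by applying the following moves as long as possible. In both, $b$ is a cell of non-singleton type and $z$ satisfies $z^\top G_b^{-1}z=1$.

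1. *Adding:* If $z^\top H_bz>2$, add $zz^\top$ to $\Gamma_b$.
2. *Removing:* If $z\in\operatorname{range}\Gamma_b$ and $z^\top H_bz\le1/2$, subtract $\min\{1/4,\ 1/(z^\top\Gamma_b^+z)\}\,zz^\top$ from $\Gamma_b$.

Here $\Gamma_b^+$ is the pseudoinverse. Finding a move is a generalized eigenvalue problem.

**Claim 1.** *The local search stops after $O(tn\,r_t\log(1+\Lambda))$ moves. At that point, every cell $b$ whose type has size $s\ge2$ satisfies $H_b\preceq2G_b^{-1}$ and $\operatorname{rank}\Gamma_b\le r_s$.*

Let $b,b'$ be cells of incomparable types $T,T'$ that lie in the same cell $Z$ of type $T\cup T'$. We say that they *conflict* if
$$\operatorname{tr}(Q_bG_ZQ_{b'}G_Z)>\frac1{4q^2}.$$
Conflicts are the only obstacle to a stable decomposition.

**Claim 2.** *Suppose that $a$ is consistent and that no two of its cells $b_T$ conflict. Then every $u=\sum_ic_iv_{a_i}$ can be written as $u=\sum_T\xi_T$, where $\xi_T\in\operatorname{range}Q_{b_T}$ and*
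$$\sum_T\|\xi_T\|^2\le2\|u\|^2+2\|c\|^2/\Lambda.$$

**Branching.** To deal with conflicts, we build a tree of configurations. At the root, every non-singleton type has just one cell. At each node we run the local search from scratch.

Then, for each ordered pair of incomparable types $T,T'$ and each cell $Z$ of type $S=T\cup T'$, we apply Lemma 1. The set $V$ consists of the cells of types $T$ and $T'$ inside $Z$, and
$$\pi(b)=\frac{|b|}{2|Z|},\qquad P_b=G_Z^{1/2}Q_bG_Z^{1/2},\qquad r=r_{|S|-1}.$$
The conditions on each $P_b$ follow from (1) and Claim 1. The bound $H_Z\preceq2G_Z^{-1}$ gives
$$\sum_b\pi(b)P_b\preceq\frac{\lambda_{|S|}}{\lambda_{|S|-1}}I=\eta(r)I.$$
Conflicting cells are correlated in the sense of the lemma.

The node has one child for each choice of $(T,T',j,l,l')$ with $j\ge j_0$ and $1\le l,l'\le2^{\theta j}$. To form it, label each $(i,a)\in S\times[n]$ as follows.

- If $i\in T$, use the $l$-th listed set of scale $j$ that contains its cell of type $T$.
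- If $i\in S\setminus T$, use the $l'$-th listed set of scale $j$ that contains its cell of type $T'$.
- If the required set does not exist, use a dummy label.

Split every cell whose type is a subset of $S$ according to these labels. The result is again a configuration. This step has *cost* $j-1$. We create only nodes whose total cost from the root is at most $q\log_2(tn)$.

Informally, a child guesses a small cluster containing both cells of a conflict. The guess takes about $2\theta j$ bits and shrinks a cell by a factor $2^{j-1}$. Cells cannot shrink by more than a factor $tn$, so all guesses along a path together take about $\delta\log n$ bits.

**Claim 3.** *The tree has at most $2(tn)^\delta$ nodes. For every $a\in[n]^t$ there is a node at which $a$ is consistent and no two of its cells conflict.*

The three claims are proved in Appendix A.2. Together they give the main result.

**Theorem 1.** *Given unit vectors $v_1,\dots,v_n$ and $\Lambda\ge1$, a deterministic algorithm running in time $\operatorname{poly}(n,R,\log\Lambda)$ outputs at most $2^{t+1}t^2n^{1+\delta}$ subspaces of dimension at most $R$, and a set $\mathcal D$ of at most $Rn^{1+\delta}$ unit vectors. Every $u=\sum_{i=1}^tc_iv_{a_i}$ satisfies the following.*

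1. *It is a sum of fewer than $2^t$ vectors, each lying in one of the subspaces, whose squared norms add up to at most $2\|u\|^2+2\|c\|^2/\Lambda$.*
2. *It lies in $R\max\{\|u\|,\|c\|/\sqrt\Lambda\}\,K(\mathcal D)$.*

*In particular, for $\Lambda=\kappa$ the set $\mathcal D$ is a $(t,R)$-$\ell_1$-representation. Hence $\mathcal N_{t,1/R}(\Sigma)\le Rn^{1+\delta}$ for every $\Sigma$.*

*Proof.* Output the ranges of the matrices $Q_b$, over all cells of all nodes. A node has at most $qtn$ cells, so Claim 3 bounds the number of subspaces by $2qt^2n^{1+\delta}$. By Claim 1, each has dimension at most $r_t$. Part 1 follows from Claims 2 and 3.

Let $\mathcal D$ be the union of orthonormal bases of these subspaces. By the Cauchy–Schwarz inequality, expanding the vectors $\xi_T$ in these bases gives coefficients of total absolute value at most
$$\sqrt{r_t}\sum_T\|\xi_T\|\le2\sqrt{qr_t}\,\max\{\|u\|,\|c\|/\sqrt\Lambda\}.$$
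Part 2 and the bound on $|\mathcal D|$ now follow from $R\ge4qt^2r_t$. The running time follows from Lemma 1 and Claims 1 and 3. ∎

**Remark 1.** The parameters need not be constant. For fixed $t$, the choice $\delta=1/\log\log n$ gives size $n^{1+o(1)}$ with $R$ still quasi-polylogarithmic. For fixed $\delta$, we have $R=n^{o(1)}$ whenever $t\le\frac12\sqrt{\log\log n}$.

### 3.2 Regression

Both algorithms project a noisy estimate onto a multiple of $K(\mathcal D)$. We use the standard fact that the projection $\Pi$ onto a closed convex set satisfies
$$\|\Pi z-\Pi z'\|^2\le\langle z-z',\Pi z-\Pi z'\rangle.\tag{2}$$

For the first algorithm, suppose that we are given $\hat\Sigma$ with $\frac78\hat\Sigma\preceq\Sigma\preceq\frac98\hat\Sigma$. The empirical covariance of $O(n)$ unlabeled Gaussian examples has this property with probability $1-e^{-\Omega(n)}$ [16].

**Theorem 2.** *Let $x\sim N(0,\Sigma)$ and $y=w^*\cdot x+N(0,\sigma^2)$, where $w^*$ is $t$-sparse and $\|w^*\|_\Sigma\le B$. Let $J\ge1$ be an integer, $\beta\in(0,1)$, $R=R(n+1,t+1,1)$ and $\ell=\log(nRJ/\beta)$. Given $\hat\Sigma$, $B$, $\sigma$ and $m\ge C'JR^2\ell$ examples, where $C'$ is an absolute constant, one can compute $\hat w$ such that*
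$$\|\hat w-w^*\|_\Sigma^2=O\Big(\frac{\sigma^2JR^2\ell}{m}+4^{-J}B^2\Big)$$
*with probability at least $1-\beta$. The running time is $\operatorname{poly}(n,m,\log\kappa)$, where $\kappa$ refers to $\hat\Sigma$.*

*Proof.* Work in the range of $\hat\Sigma$. Put $g=\hat\Sigma^{-1/2}x$ and $u^*=\hat\Sigma^{1/2}w^*$. Then $w^*\cdot x=\langle u^*,g\rangle$ and $\|\mathbb E\,gg^\top-I\|\le1/8$. Split the examples into $J$ batches of size $m_0=\lfloor m/J\rfloor$. Let $\zeta=C_1R\sqrt{\ell/m_0}$ for a large absolute constant $C_1$, and choose $C'$ so that $\zeta\le1/64$. Set
$$u_0=0,\qquad\rho_0=2B,\qquad\rho_{k+1}=\rho_k/2+4\zeta\sigma.$$
We construct $u_k$ such that $\Delta_k=u^*-u_k$ has norm at most $\rho_k$.

Given $u_k$, append its normalization to the features (any unit vector if $u_k=0$). Then $\Delta_k$ is a $(t+1)$-sparse combination. Since $\rho_0\le2^k\rho_k$, its coefficients can be chosen with
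$$\|c\|^2\le\kappa\rho_0^2+(\rho_0+\rho_k)^2\le(\kappa+4)4^k\rho_k^2.$$
Apply Theorem 1 with $\delta=1$ and $\Lambda=(\kappa+4)4^J$. It gives $\mathcal D$ such that $\Delta_k\in K_k:=R\rho_kK(\mathcal D)$.

Let $z$ be the average of $(y-\langle u_k,g\rangle)g$ over a fresh batch, so that $\|\mathbb Ez-\Delta_k\|\le\rho_k/8$. For each $d\in\mathcal D$, the variable $\langle z,d\rangle$ is an average of products of two centered Gaussians, with standard deviations $O(\sigma+\rho_k)$ and $O(1)$. By Bernstein's inequality and a union bound, with probability at least $1-\beta/J$,
$$\max_{d\in\mathcal D}|\langle z-\mathbb Ez,d\rangle|\le(\sigma+\rho_k)\zeta/R.$$
Let $u_{k+1}$ be $u_k$ plus the projection of $z$ onto $K_k$. By (2),
$$\|\Delta_{k+1}\|^2\le2\zeta\rho_k(\sigma+\rho_k)+\tfrac18\rho_k\|\Delta_{k+1}\|.$$
The last term is at most $\rho_k^2/128+\|\Delta_{k+1}\|^2/2$. Hence
$$\|\Delta_{k+1}\|^2\le4\zeta\sigma\rho_k+\tfrac5{64}\rho_k^2\le\rho_{k+1}^2.$$
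Output $\hat w=\hat\Sigma^{-1/2}u_J$. Its squared error is at most $\frac98\rho_J^2$, and $\rho_J\le2^{-J}\rho_0+8\zeta\sigma$. ∎

The second algorithm builds the dictionary on the sample itself, together with the point to be labeled.

**Theorem 3.** *Let $(x,y)$ have any distribution on $\mathbb R^n\times\mathbb R$ with $\mathbb Ee^{y^2}\le2$. Let $\mathrm{opt}$ be the infimum of $\mathbb E(w\cdot x-y)^2$ over $t$-sparse $w$, and let $R=R(n,t,1)$. Given $m\ge2$ examples and a fresh point $x$, a randomized algorithm outputs $\hat y$ with*
$$\sqrt{\mathbb E(\hat y-y)^2}\le\sqrt{\mathrm{opt}}+O\left(\Big(\frac{R^2\log(nR)\log m}{m}\Big)^{1/4}\right).$$
*The expectation is over all the data and the algorithm's coins. The running time is $\operatorname{poly}(n,m,R,\log\kappa)$, where $\kappa$ is a bound for the observed covariates, obtained for example from their bit length.*

*Proof.* Insert $x$ among the examples at a uniformly random position $p$, and put $m'=m+1$. View each feature as a vector in $\mathbb R^{m'}$, with inner product $\frac1{m'}\sum_jf_jf'_j$. Apply Theorem 1 with $\delta=1$ and $\Lambda=\kappa$, and let $\Pi$ be the projection onto $R\,K(\mathcal D)$. Draw uniform signs $\varepsilon_j$ for $j\ne p$, and set $\varepsilon_p=-1$. The vector $\tilde y$ with entries $(1+\varepsilon_j)y_j$ does not involve the unknown label. Output $\hat y=(\Pi\tilde y)_p$.

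Let $\mathbf y$ be the vector of all $m'$ labels. Its best $t$-sparse fit has norm at most $\|\mathbf y\|$, so it is within $(\|\mathbf y\|-1)_+$ of $R\,K(\mathcal D)$. Since $\mathbb Ey^2\le1$ and $\mathbb Ey^4\le2$,
$$\mathbb E(\|\mathbf y\|-1)_+^2\le\operatorname{Var}\|\mathbf y\|^2\le2/m'.$$
The position $p$ is independent of the ordered data. Therefore
$$\sqrt{\mathbb E\big((\Pi\mathbf y)_p-y_p\big)^2}=\sqrt{\mathbb E\|\Pi\mathbf y-\mathbf y\|^2}\le\sqrt{\mathrm{opt}}+\sqrt{2/m'}.$$

Let $\mathbb E'$ denote expectation when all $m'$ signs are uniform. Our experiment is this one conditioned on the event $\varepsilon_p=-1$, which has probability $1/2$. By (2),
$$\mathbb E\big(\hat y-(\Pi\mathbf y)_p\big)^2\le2\,\mathbb E'\|\Pi\tilde y-\Pi\mathbf y\|^2\le4R\ \mathbb E'\max_{d\in\mathcal D}\Big|\frac1{m'}\sum_j\varepsilon_jy_jd_j\Big|.$$
Given the data, each of these averages is subgaussian with variance proxy $\max_jy_j^2/m'$. Also $\mathbb E\max_jy_j^2\le\log2m'$. So the right side is at most $4R\sqrt{2\log(2Rn^2)\log(2m')/m'}$. The triangle inequality in $L^2$ completes the proof. ∎

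## 4 Conclusion and Future Work

At any fixed sparsity, every covariance matrix has an efficiently computable dictionary of nearly linear size and quasi-polylogarithmic distortion. In this regime, ill-conditioning costs polynomial-time learners at most a quasi-polylogarithmic factor in labeled examples.

We do not know whether the distortion can be made polylogarithmic, or independent of $n$. Our loss comes from the factor $r^{O(\log\log n)}$ in $1/\eta(r)$. A version of Lemma 1 in which $1/\eta$ is polynomial in $r$ and $\log n$ would give a polylogarithmic bound for fixed $t$. It would also be useful to handle larger sparsity, and to obtain the fast rate of Theorem 2 without unlabeled data.

## A Omitted Proofs

### A.1 Proofs from Section 2.2

*Proof of Lemma 1.* Note that $|V|\le M$, and put $p_0=2^{-j_0}\le2^{-10}$. Let $E$ be the graph of correlated pairs not yet covered, and suppose that it has an edge. Set $\mu(b,b')=1/(4|E|)$ for each ordered adjacent pair, and $\mu(b,b')=0$ otherwise. Thus $\mu$ has total mass $1/2$. Define
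$$\nu(b)=\frac{\pi(b)}2+\sum_{b'}\mu(b,b'),\qquad(Wf)(b)=\frac1{\nu(b)}\sum_{b'}\mu(b,b')f(b').$$
The measure $\nu$ has total mass at most $1$. Norms and inner products below are taken with respect to $\nu$. The operator $W$ is self-adjoint, preserves non-negativity, and is a contraction in $L^1$ and $L^2$.

In Steps 1–3 we find a non-empty set $A$ and a number $p$ such that
$$\pi(A)\le p\le p_0,\qquad\mu(A\times A)\ge\frac{p^{\theta/2}}{16}\,\nu(A).\tag{3}$$

*Step 1: heavy vertices.* Call $b$ heavy if $\nu(b)\ge\pi(b)/p_0$, and light otherwise. The heavy vertices have total $\pi$-weight at most $p_0$. If pairs of heavy vertices carry $\mu$-mass at least $1/4$, then the heavy set satisfies (3) with $p=p_0$. Otherwise, by symmetry, the pairs whose first vertex is light carry mass at least $1/8$. Assume the latter from now on.

*Step 2: some walk stays concentrated.* Regard $P:b\mapsto P_b$ as a vector-valued function, using the trace inner product on matrices. Let $P'$ agree with $P$ on light vertices and vanish elsewhere. Both have squared norm at most $r$. Every edge is a correlated pair, so $\langle P',WP\rangle\ge1/(32q^2)$. Hence $\|WP'\|\ge1/(32q^2\sqrt r)$. Jensen's inequality for the spectral measure of $W^2$ at $P'$ gives
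$$\langle P',W^{2L}P'\rangle\ge r\big(\|WP'\|^2/r\big)^L\ge r\,(32q^2r)^{-2L}.$$

Let $f^b_k=W^k(\mathbf 1_b/\nu(b))$ and $D^*=\max_b\|f_L^b\|^2$. All the traces $\operatorname{tr}(P_bP_{b'})$ are non-negative, so
$$\begin{aligned}\langle P',W^{2L}P'\rangle&=\sum_{b,b'\text{ light}}\nu(b)\nu(b')\langle f^b_L,f^{b'}_L\rangle\operatorname{tr}(P_bP_{b'})\\&\le\frac{D^*}{p_0}\sum_b\nu(b)\operatorname{tr}\Big(P_b\sum_{b'}\pi(b')P_{b'}\Big)\le\frac{D^*\eta(r)\,r}{p_0}.\end{aligned}$$
By the definition of $\eta(r)$, the two bounds imply $D^*\ge p_0^{-2}$.

Fix $b$ attaining $D^*$, and put $D_k=\|f_k^b\|^2$. This sequence is non-increasing, and $D_0\le2M$. If $D_{k+1}<D_k^{1-\theta/8}$ for all $k<L$, then $\log D_L<e^{-\theta L/8}\log2M\le1$, a contradiction. So for some $k<L$, the function $f=f_k^b$ satisfies
$$\|f\|_1\le1,\qquad D:=\|f\|^2\ge p_0^{-2},\qquad\gamma:=\|Wf\|^2/D\ge D^{-\theta/8}.$$

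*Step 3: a level set.* Let $g=f+Wf\ge0$. Then $\|g\|_1\le2$, $\|g\|^2\le4D$ and $\langle g,Wg\rangle\ge2\gamma D$. Put $A_x=\{b:g(b)^2>x\}$. By the Cauchy–Schwarz inequality,
$$\int_0^\infty\mu(A_x\times A_x)\,dx=\sum_{b,b'}\mu(b,b')\min\{g(b),g(b')\}^2\ge\frac{\langle g,Wg\rangle^2}{2\|g\|^2}\ge\frac{\gamma^2D}2.$$
Let $x_0=(\gamma^2D/8)^2$. The range $x\le x_0$ contributes at most
$$\int_0^{x_0}\nu(A_x)\,dx\le\sqrt{x_0}\,\|g\|_1\le\gamma^2D/4.$$
Also $\int_0^\infty\nu(A_x)\,dx\le4D$. So for some $x\ge x_0$, the set $A=A_x$ is non-empty and $\mu(A\times A)\ge\gamma^2\nu(A)/16$. By Markov's inequality and $D\ge2^{20}$,
$$\pi(A)\le2\nu(A)\le\frac{32}{\gamma^2D}\le32D^{-3/4}\le D^{-1/2}.$$
Thus (3) holds with $p=D^{-1/2}$. There are at most $M$ non-empty level sets to try.

*Step 4: the cover.* Starting from (3), repeatedly delete from $A$ any $b$ with $\mu(\{b\}\times A)<p^{\theta/2}\nu(b)/32$. After a deletion, the second inequality in (3) holds strictly, so $A$ never becomes empty. At the end, each $b\in A$ has at least one edge inside $A$, and at least a $p^{\theta/2}/32$ fraction of its edges lie inside $A$.

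List $A$ with scale $j=\lfloor\log_2(1/p)\rfloor$, remove its internal edges from $E$, and repeat. After at most $M^2$ rounds no edge remains. This gives properties 1 and 2.

Whenever $b$ is placed in a set of scale $j$, its degree is positive and is then multiplied by at most $1-2^{-\theta j/2}/64$. This can happen at most
$$1+64\cdot2^{\theta j/2}\log M\le2^{\theta j}$$
times, because $2^{\theta j_0/2}\ge65\log M$. This gives property 3. ∎

### A.2 Proofs from Section 3.1

*Proof of Claim 1.* Consider replacing $\Gamma_b$ by $\Gamma_b+\tau zz^\top$, where $z^\top G_b^{-1}z=1$ and $\tau>-1$. The term of $b$ in $\Psi$ changes by $\omega_b\log(1+\tau)$. The only other terms affected are those of cells $b'\prec b$.

For such a cell let $\alpha=z^\top N_{b'}^{-1}z$, which lies in $[0,1]$. By the matrix determinant lemma, its term changes by
$$\omega_{b'}\log\Big(1-\frac{\tau\,z^\top Q_{b'}z}{1+\tau\alpha}\Big)\le-\omega_{b'}\frac{\tau}{1+\tau}\,z^\top Q_{b'}z.$$
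This holds for either sign of $\tau$. The total change in $\Psi$ is therefore at most
$$\omega_b\Big(\log(1+\tau)-\frac\tau{1+\tau}\,z^\top H_bz\Big).$$

An adding move decreases $\Psi$ by at least $(1-\log2)\omega_b$. A removing move keeps $\Gamma_b\succeq0$ and decreases $\Psi$ by at least $|\tau|\omega_b/3$. If $|\tau|<1/4$, it also reduces the rank of $\Gamma_b$, so such moves are no more numerous than adding moves. Every other move decreases $\Psi$ by at least $\lambda_t/12\ge1/(12r_t)$. Initially $\Psi=tn\log(1+\Lambda)$, and always $\Psi\ge0$. This bounds the number of moves.

When no adding move exists, $H_b\preceq2G_b^{-1}$. We prove the rank bound by induction on $s$, starting from the singleton types, which have rank one. Let $z_1,\dots,z_k$ be a basis of $\operatorname{range}\Gamma_b$ that is orthonormal for the form $G_b^{-1}$. Then $\sum_iz_iz_i^\top\preceq G_b$. No removing move exists, so by (1),
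$$\frac k2\le\sum_iz_i^\top H_bz_i\le\operatorname{tr}(G_bH_b)\le r_{s-1}\sum_{b'\prec b}\frac{\omega_{b'}}{\omega_b}\le\frac{q\,r_{s-1}}{\lambda_s}.$$
The last step uses that cells of one type are disjoint. Hence $k\le r_s$. ∎

*Proof of Claim 2.* Write $\Gamma_T,N_T,G_T,Q_T$ for the matrices of the cell $b_T$. By consistency, $N_T=I+\sum_{S\supsetneq T}\Gamma_S$. Define vectors $h_T$ and $\xi_T$ in order of increasing $|T|$. For singleton types let $h_{\{i\}}=c_iv_{a_i}/\sqrt\Lambda$. For $|S|\ge2$ let
$$y_S=\sum_{T\subsetneq S}\xi_T,\qquad h_S=\Gamma_S^{1/2}y_S.$$
For every type let $\xi_T=N_T^{-1}\Gamma_T^{1/2}h_T$. Then $N_{\{i\}}\xi_{\{i\}}=c_iv_{a_i}$, and $N_S\xi_S=\Gamma_Sy_S$ for $|S|\ge2$. Computing $\sum_TN_T\xi_T$ in two ways gives
$$u+\sum_{|S|\ge2}\Gamma_Sy_S=\sum_TN_T\xi_T=\sum_T\xi_T+\sum_{|S|\ge2}\Gamma_Sy_S.$$
Hence $u=\sum_T\xi_T$.

Put $F_T=I+\Gamma_T^{1/2}N_T^{-1}\Gamma_T^{1/2}$, and define $e_T\ge0$ by
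$$e_T^2=h_T^\top F_Th_T=\|h_T\|^2+\xi_T^\top N_T\xi_T\ge\|\xi_T\|^2.$$
The Woodbury identity gives $Q_T=N_T^{-1}\Gamma_T^{1/2}F_T^{-1}\Gamma_T^{1/2}N_T^{-1}$. Since $h_Th_T^\top\preceq e_T^2F_T^{-1}$, we obtain
$$\xi_T\xi_T^\top\preceq e_T^2\,Q_T.\tag{4}$$
In particular, $\xi_T\in\operatorname{range}Q_T$.

Next, expand over ordered pairs of types:
$$\|u\|^2+\sum_{|S|\ge2}\|h_S\|^2=\sum_{T,T'}\xi_T^\top\Big(I+\sum_{S:\ S\supsetneq T,\ S\supsetneq T'}\Gamma_S\Big)\xi_{T'}.$$
There are three kinds of pairs.

- If $T=T'$, the matrix in parentheses is $N_T$.
- If $T\subsetneq T'$, it is $N_{T'}$. For fixed $T'$ these terms sum to $y_{T'}^\top N_{T'}\xi_{T'}=\|h_{T'}\|^2$. The reversed pairs contribute the same amount.
- If $T$ and $T'$ are incomparable, it is $G_{T\cup T'}$.

Using $\sum_i\|h_{\{i\}}\|^2=\|c\|^2/\Lambda$, we arrive at the identity
$$\|u\|^2+\frac{\|c\|^2}\Lambda=\sum_Te_T^2+\sum_{T,T'\text{ incomparable}}\xi_T^\top G_{T\cup T'}\xi_{T'}.\tag{5}$$
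Let $T,T'$ be incomparable and $G=G_{T\cup T'}$. By (4) and the absence of conflicts,
$$(\xi_T^\top G\xi_{T'})^2\le e_T^2e_{T'}^2\operatorname{tr}(Q_TGQ_{T'}G)\le\frac{e_T^2e_{T'}^2}{4q^2}.$$
So the last sum in (5) has absolute value at most $\frac1{2q}(\sum_Te_T)^2\le\frac12\sum_Te_T^2$. It follows that $\sum_Te_T^2\le2\|u\|^2+2\|c\|^2/\Lambda$, which proves the claim. ∎

*Proof of Claim 3.* Give a node of total cost $x$ the mass $2^{-3\theta x}$. The total mass of the children of a node, divided by its own mass, is at most
$$q^2\sum_{j\ge j_0}2^{2\theta j}\,2^{-3\theta(j-1)}\le\frac{4q^2}{\theta}\,2^{-\theta j_0}\le\frac12.$$
So the whole tree has mass at most $2$. Every node has mass at least $2^{-3\theta q\log_2(tn)}=(tn)^{-\delta}$. This bounds the number of nodes.

Fix $a\in[n]^t$. It is consistent at the root. At a node where it is consistent, let $\Phi=\sum_T\log_2|b_T|$. Then $0\le\Phi\le q\log_2(tn)$.

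Suppose that $b_T$ and $b_{T'}$ conflict, and let $S=T\cup T'$. By Lemma 1, both lie in a listed set $A$ of some scale $j$. Choose the child whose indices $l$ and $l'$ select $A$ for these two cells. Every $(i,a_i)$ with $i\in S$ receives the label $A$, so $a$ remains consistent.

The new cell of type $S$ containing these elements lies in the union of the members of $A$. Its size is therefore at most $2|b_S|\pi(A)\le2^{1-j}|b_S|$. No cell grows, so $\Phi$ decreases by at least $j-1$, the cost of the step.

Following such children from the root, the total cost never exceeds $q\log_2(tn)$. Hence every node on this path belongs to the tree. Each step has positive cost, so the path ends, and at its last node no two cells of $a$ conflict. ∎
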